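# Series Production Systems with Demands at Every Facility—An Approximation Scheme for Fixed-Charge Costs under Love's Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic lot sizing for $N$ facilities in series over $n$ periods, with market demands at every facility and backlogging at the last one. We prove the following.

(i) Suppose that production incurs a setup cost and a unit cost, both non-increasing in time, and that holding costs are linear and non-decreasing along the line. Then there is a polynomial-time approximation scheme whose exponent does not depend on $N$. It extends to piecewise linear concave production costs under a non-speculation condition, provided that the fixed charges at each facility vary by a bounded factor.

(ii) Even with stationary costs of this kind and no backlogging, there is no fully polynomial scheme unless P = NP. For fixed $N\ge2$, there is no exact algorithm of order $n^{N-\varepsilon}$ unless the Strong Exponential Time Hypothesis fails.

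## 1. Introduction and Summary

A product passes through facilities $1,\dots,N$ in this order, and part of the output of each facility is sold on its own market. The demand $r_i^k\ge0$ at facility $k$ in period $i$ is given for $i=1,\dots,n$. We must choose the production $x_i^k$, the stock $y_i^k$ and the backlog $w_i$ at facility $N$ so as to meet all demands at least cost.

When only facility $N$ has a market, W. Zangwill [16] solved the concave-cost problem in $O(Nn^4)$ operations. S. Love [10] reduced this to $O(Nn^3)$ when production costs do not increase with time and holding costs do not decrease along the line. H. Konno [7] added backlogging at facility $N$ and outlined a recursion of order $Nn^7$ for one intermediate market.

Later work on intermediate markets [1], [5], [17], [18] gave exact algorithms that are polynomial when the number of facilities, or of markets, is fixed. The problem with arbitrary time-dependent costs is NP-hard when these numbers vary [1], [18]. Constant-factor approximations are known for assembly systems with demand for the end product [8] and for two-level distribution systems [9]. Neither class contains a long line with many markets. For such a line we know of no published polynomial-time approximation scheme, even with stationary costs, and of no hardness result under Love's conditions.

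In this paper we settle the approximability of the fixed-charge problem under Love's conditions.

Section 2 gives a polynomial-time approximation scheme for any number of facilities and markets. Holding costs must be linear, and the costs must satisfy conditions (A) and (B) below, which are weaker than Love's. The main step shows that a few additional setups let us cut an optimal schedule recursively into simple pieces, each joined to the rest by a bounded number of shipments.

Section 3 shows that the scheme cannot be made fully polynomial unless P = NP, even with stationary costs. It also shows, under the Strong Exponential Time Hypothesis, that $N$ is the best possible exponent of $n$ for solving stationary systems exactly.

Inserting setups in order to divide the horizon is a familiar device [2]. Here the cuts cannot in general pass through all facilities, because different facilities may produce at very different frequencies. To control the shapes of the pieces we adapt the fence argument introduced by J. Mitchell [11] for independent sets of rectangles, in the form given by W. Gálvez et al. [3, Lemma 12]. We prove the version that we need, including a bound on the number of shipments between pieces.

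The scheme does not cover arbitrary concave costs or backlogging at intermediate facilities. Its running time is of theoretical interest only.

## 2. Series System with Market Demands at Every Facility

This section treats the problem

$$(1)\qquad \text{minimize}\quad \sum_{i=1}^n\Big[\sum_{k=1}^N\{c_i^k(x_i^k)+h_i^ky_i^k\}+p_i(w_i)\Big]$$

subject to

$$(2)\qquad\begin{cases}y_i^k=y_{i-1}^k+x_i^k-x_i^{k+1}-r_i^k, & k<N,\\ y_i^N-w_i=y_{i-1}^N-w_{i-1}+x_i^N-r_i^N,\\ y_0^k=y_n^k=w_0=w_n=0,\qquad x,y,w\ge0.\end{cases}$$

All data are non-negative rationals. Each of $c_i^k$ and $p_i$ vanishes at zero. For $x>0$ it is the minimum of a given list of functions $K+cx$, called its *modes*. The list for $p_i$ may be empty, which forbids backlogging.

Among the modes of $c_i^k$, let $K_i^k$ be the least fixed charge, and let $\bar K_i^k+\bar c_i^kx$ be a mode of least slope. Put $h_i^0=0$. We assume, for some $\rho\ge1$,

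$$\text{(A)}\qquad h_i^{k-1}+\bar c_{i+1}^k\le \bar c_i^k+h_i^k\qquad(i<n),$$

$$\text{(B)}\qquad \bar K_t^k\le\rho\max(K_i^k,K_j^k)\qquad(i<t\le j).$$

Condition (A) excludes a speculative motive for producing early. Condition (B) holds if the fixed charges at each facility lie within a factor $\rho$ of one another. Charges at different facilities may differ arbitrarily.

When every production cost has a single mode, (B) also holds with $\rho=1$ if the setup costs of each facility are monotone in time. In particular, the costs described in part (i) of the abstract satisfy (A) and (B) with $\rho=1$.

Following [16], we use a network with nodes $(i,k)$, where $1\le i\le n$ and $0\le k\le N$. Row $0$ is at the top, time runs to the right, and the source is $(1,0)$. There are three kinds of arcs:

- a *stock arc* $(i,k)\to(i+1,k)$ of length $h_i^k$, with no fixed charge;
- a *production arc* $(i,k-1)\to(i,k)$ for each mode of $c_i^k$;
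- a *backlog arc* $(i+1,N)\to(i,N)$ for each mode of $p_i$.

The arc of a mode $K+cx$ has fixed charge $K$ and length $c$. For a set $F$ of arcs, let

$$C(F)=(\text{fixed charges of }F)+\sum_{r_i^k>0}r_i^k\,\mathrm{dist}_F(i,k),$$

where distances are measured from the source.

Shipping along a shortest-path tree of $F$ gives a schedule of cost at most $C(F)$. Conversely, the modes used by a schedule form a set $F$ with $C(F)$ at most the cost of that schedule. Hence $\min C(F)$ equals the optimal value OPT of (1).

Fix a minimizer $F^*$ that contains all stock arcs, and has at most one production arc and one backlog arc entering each node. A *setup* is a node entered by a production arc of $F^*$.

A *polygon* is a set of nodes that occupies an interval $\alpha_k\le i<\beta_k$, possibly empty, in each of one or more consecutive rows, where the sequences $(\alpha_k)$ and $(\beta_k)$ together change value at most four times. There are $O(N^6n^6)$ polygons.

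A *dissection* divides the set of all nodes into two or three polygons, divides these in the same way, and continues down to single nodes. Its *width* for $F$ is the largest number of arcs of $F$ that have exactly one end in a given polygon of the dissection.

**Theorem 1.** Assume (A) and (B). For every integer $m\ge1$ there is a set $F$ with $C(F)\le(1+2\rho/m)\,\mathrm{OPT}$ that has a dissection of width at most $24m+20$.

**Proof.**

(i) *Walls and regions.* Position $t$ of a row is the place between periods $t-1$ and $t$. We shall mark certain positions as *walls*. Initially the walls are the positions $1$ and $n+1$ of every row. The walls divide each row into *spans*.

A setup is *hidden* if its span contains at least $m$ setups before it and at least $m$ after it. Otherwise it is *exposed*. A span has at most $2m$ exposed setups, and an exposed setup stays exposed when walls are added.

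A *region* is a list of intervals $I_k=[\alpha_k,\beta_k)$, possibly empty, in consecutive rows. *Line $k$* runs between rows $k-1$ and $k$. A region thus has a top line, a bottom line and *inner* lines between them.

The region has a *left break* at an inner line $k$ unless $\alpha_{k-1}=\alpha_k$ and this position is a wall of row $k$. Right breaks are defined in the same way with $\beta$. Adding a wall creates no break.

We maintain a partition of the nodes into regions with three properties.

- (P1) Every region has at most four breaks, and is therefore a polygon.
- (P2) Every interval $I_k$ of a region lies within one span of row $k$ and, if $k<N$, within one span of row $k+1$.
- (P3) Every hidden setup $(i,k)$ is in the same region as $(i,k-1)$.

These hold at the start, when there is a single region.

(ii) *Cutting a region.* Take a region with at least two rows. For each inner line $k$, let $H_k$ be the set of periods of the region's hidden setups in row $k$. By (P3), $H_k\subseteq I_{k-1}\cap I_k$.

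If some $H_k$ is empty, cut the region along line $k$. This preserves (P1)–(P3).

Suppose that no $H_k$ is empty. If one side has at least two breaks, choose that side and two lines $s_1<s_2$ at which it breaks. Otherwise choose the left side and let $s_1=s_2$ be any inner line. We describe the cut for the left side first.

Choose $k_0\in[s_1,s_2]$ to maximize $\min H_{k_0}$, and call this maximum $t$. Say that a line $k$ is *crossable* if it is inner and $\min H_k\le t\le\max H_k$. Line $k_0$ is crossable. Let $a<k_0<b$ be the nearest lines that are not. Then $t\in I_k$ for $a\le k<b$.

Make position $t$ a wall in each row $k$ with $a<k<b$. Divide rows $a,\dots,b-1$ of the region into three parts:

- $U$ consists of the periods $i<t$ in rows $a,\dots,k_0-1$;
- $D$ consists of the periods $i<t$ in rows $k_0,\dots,b-1$;
- $E$ consists of the periods $i\ge t$ in rows $a,\dots,b-1$.

If line $a$ is inner, then $H_a$ lies entirely before $t$ or entirely after $t$. Join the rows above line $a$ to $U$ in the first case and to $E$ in the second. Likewise, if line $b$ is inner, join the rows below it to $D$ or to $E$ according as $H_b$ lies before or after $t$. The resulting three regions replace the old one.

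For (P2), note that a new wall in row $k$ comes with a cut at position $t$ in both rows $k-1$ and $k$. The intervals of other regions in these rows do not contain period $t$, so each lies on one side of the wall.

Property (P3) holds on lines $a$ and $b$ by the joining rule. It holds on line $k_0$ because $H_{k_0}$ has no element before $t$. No other production arc is cut.

For (P1), the new vertical sides have no breaks strictly between lines $a$ and $b$. Hence $U$ gains at most one break, $D$ at most one, and $E$ at most two. This suffices when $s_1=s_2$, since the old region then had at most two breaks.

When $s_1<s_2$, the inner lines of $U$ lie above $k_0$, so $U$ loses the break at $s_2$. Similarly $D$ loses the break at $s_1$. The region $E$ loses both. Indeed, if the rows above line $a$ were joined to $E$, then $\min H_a>t$, and the choice of $t$ forces $a<s_1$. Likewise $b>s_2$ if the rows below line $b$ were joined to $E$. So any line of $[s_1,s_2]$ that is inner for $E$ lies strictly between $a$ and $b$, and is not a left break. None of the three regions has more breaks than the old one.

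For the right side, choose $k_0\in[s_1,s_2]$ to minimize $t=\max H_{k_0}$. Give the periods $i\ge t$ to $U$ and $D$ and the periods $i<t$ to $E$, and interchange "before" and "after" in the joining rule. The verification differs in one point only: the setup $(t,k_0)$ is now separated from the node above it. The new wall exposes this setup, so (P3) still holds.

Every three-way cut exposes the setup $(t,k_0)$, and every cut along a line reduces the total number of inner lines. The process therefore ends with regions of one row. Divide these into single nodes by removing one end node at a time; (P1)–(P3) persist. Discarding empty and repeated sets gives a dissection.

(iii) *Cost.* For each new wall, at position $t$ of row $k$, add to $F^*$ the production arc into $(t,k)$ of slope $\bar c_t^k$. Call the result $F'$. Then delete the stock arc into each such $(t,k)$, and call the result $F$.

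The deletions change no distance. Suppose that a shortest simple path in $F'$ uses a deleted arc into $(t,k)$. It entered row $k$ in a period $i<t$ and then moved right. Let it instead stay in row $k-1$ until period $t$ and take the added arc. Summing (A) over periods $i,\dots,t-1$ shows that the path becomes no longer. The sum of the row numbers of its stock arcs decreases, so repetition ends with a path in $F$.

When a wall is placed in row $k$, the set $H_k$ lies in one span by (P2), and $\min H_k\le t\le\max H_k$. Each of the two new spans therefore contains at least $m$ setups. Consequently, at the end, both spans adjacent to any new wall contain at least $m$ setups.

Apply (B) to a setup with least $K_i^k$ in each of these two spans. It shows that $\bar K_t^k$ is at most $\rho/m$ times the fixed charges paid for production by $F^*$ in the two spans. Each span is counted at most twice, so $C(F)\le(1+2\rho/m)\,\mathrm{OPT}$.

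(iv) *Width.* Consider a region $\Omega$, together with the walls present just after it is formed.

A production arc can cross the boundary of $\Omega$ only on its top line, its bottom line, or a line with a break. There are at most six such lines. On such a line $k$, the period of the arc lies in $I_{k-1}$ or $I_k$, hence in one of at most two spans of row $k$, by (P2).

A crossing arc of $F^*$ belongs to an exposed setup, by (P3). An arc added for a wall already present lies in the first period of its span. An arc added for a later wall has both ends in one region of the current partition or a finer one, so it does not cross. At most $6\cdot2\cdot(2m+1)$ production arcs therefore cross the boundary.

A stock arc of $F$ can cross only at an end of an interval $I_k$ that is not a wall. Such an end is in the top row or gives a break, so there are at most six. At most two backlog arcs cross. The total is at most $24m+20$. ∎

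We now search over all dissections by dynamic programming. The quantities shipped between polygons may take exponentially many values, so we record rounded unit prices instead.

**Algorithm.** (Series System with Demands at Every Facility)

Let $0<\varepsilon\le1$, $m=\lceil4\rho/\varepsilon\rceil$, $\nu=n(N+1)$ and $\theta=1+\varepsilon/(8\nu)$. Let $\lambda$ be the least positive arc length. The admissible *prices* are $0,\lambda,\lambda\theta,\lambda\theta^2,\dots$, up to the first value exceeding twice the sum of all lengths. If all lengths vanish, the only price is $0$.

A *label* consists of a price and a *rank* in $\{0,\dots,\nu\}$. A *labelled arc* has a label at each end. Its head must have a greater rank than its tail, and a price at least the price of the tail plus the length of the arc.

A set of labelled arcs is *consistent* at a node if:

- all its arcs at that node give the node the same label; and
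- when the node is not the source and has positive demand or an outgoing arc in the set, it also has an incoming arc in the set.

The *cost at the node* is its demand times its price, plus the fixed charges of its incoming arcs.

A *state* $(\Omega,B)$ consists of a non-empty polygon and a set of at most $24m+20$ labelled arcs, each with exactly one end in $\Omega$. Define $f(\Omega,B)$ as follows.

(i) If $\Omega$ is a single node, $f(\Omega,B)$ is the cost at that node when $B$ is consistent there, and $\infty$ otherwise.

(ii) If $\Omega$ has several nodes,

$$f(\Omega,B)=\min\sum_j f(\Omega_j,B_j).$$

The minimum is over all partitions of $\Omega$ into two or three non-empty polygons, and over all states on them that agree. Agreement means that a labelled arc between $\Omega_j$ and $\Omega_{j'}$ belongs to both or neither of $B_j$ and $B_{j'}$, and that the remaining arcs of the $B_j$ make up $B$.

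Compute $f(\text{all nodes},\emptyset)$, recover the arcs used, and ship the demands along a shortest-path tree of these arcs.

**Theorem 2.** Assume (A) and (B), and let $S$ be the input length. The algorithm finds a schedule of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ in time $(S/\varepsilon)^{O(\rho/\varepsilon)}$. The constant in the exponent is absolute.

**Proof.**

(i) The recovered arcs are consistent at every node, and the computed value is the sum of the node costs. Follow incoming arcs backwards from a node with positive demand. The ranks decrease, so we reach the source. The length of this path is at most the price of the node. Thus the schedule costs at most the computed value.

(ii) Take a shortest-path tree of the set $F$ of Theorem 1. Use depths as ranks. Give the source price $0$, and pass down the tree by adding the length of each arc and rounding up to an admissible price. Each price is at most $\theta^\nu\le1+\varepsilon/4$ times the true distance.

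The dissection of Theorem 1, with these labelled arcs, is one of the choices in the recursion. So the computed value is at most $(1+\varepsilon/4)(1+\varepsilon/2)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}$.

(iii) The numbers of polygons and of labelled arcs, and the bit lengths of the prices, are polynomial in $S/\varepsilon$. There are therefore $(S/\varepsilon)^{O(m)}$ states, and each minimization runs over pairs and triples of states. ∎

## 3. Series System with Stationary Costs

This section gives lower bounds. Call a system *stationary* if it has no backlogging and no unit production costs, and facility $k$ has a constant setup cost $K^k$ and a constant holding rate $h^k$, with $h^1\le\dots\le h^N$. Such a system satisfies (A) and (B) with $\rho=1$.

Put $e_k=h^k-h^{k-1}$. A unit demanded at facility $l$ in period $t$, and processed at facility $k$ in period $t_k$, incurs the holding cost

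$$(3)\qquad\sum_{k\le l}e_k(t-t_k).$$

Once the setup periods are chosen, it is best to take every $t_k$ as late as possible. We therefore identify a schedule with its setup periods.

We construct systems in which each facility, taken alone, has many optimal schedules. The weak interaction between facilities then makes the best combination hard to find.

Fix integers $N,M\ge2$ and $q\ge1$, and put

$$\omega=10M,\quad L=20N\omega,\quad n=(q+1)L,\quad \Theta=n^{10},\quad K^k=L^2/4,\quad e_k=\Theta^k.$$

The horizon consists of *blocks* $j=0,\dots,q$ of length $L$. At each facility, each block is of one of the following kinds. Here $v$ ranges over $1,\dots,M$, and each switch comes with non-empty sets $Z(v)\subseteq\{-1,1\}$.

| kind | $\tau$ | $\sigma$ | offsets $s$ |
|---|---|---|---|
| fixed | 0 | 0 | $0$ |
| opening | 2 | 1 | $4v$ |
| plain | 2 | 2 | $4v$ |
| switch | 2 | 2 | $4v+z$, with $z\in Z(v)$ |
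| closing | 1 | 2 | $4v$ |

Blocks $0$ and $q$ are fixed. A maximal run of non-fixed blocks is called a *register*. It consists of an opening block, then plain and switch blocks, then a closing block. Both neighbours of a switch are plain.

Facility $k$ has demand exactly in the periods

$$t_j^k(s)=jL+k\omega+\tau_j^ks,$$

where $s$ runs over the offsets of block $j$. Its total demand from period $t_j^k(s)$ onwards is defined to be $\Theta^{-k}R_j^k(s)$, where

$$R_j^k(s)=B_j^k-\sigma_j^ks+u_j^k(s).$$

Here $B_{q+1}^k=0$, and $B_j^k-B_{j+1}^k$ equals $L$ for a fixed block and $L\sigma_j^k/\tau_j^k$ otherwise. The *perturbations* $u_j^k(s)$ will be chosen later, with $|u_j^k(s)|\le n^{-4}$.

Both $\tau s$ and $\sigma s$ are less than $\omega$. Hence all these demands are positive, and $R_j^k(s)\le2n$. Within a block, the periods of facility $k$ precede those of facility $k+1$.

Call a schedule *regular* if each facility has exactly one setup in each block, in a period $t_j^k(s_j^k)$, and all offsets within a register have the same $v$. Such a schedule is feasible. It is described by a *value* $v$ for each register and a *sign* $z\in Z(v)$ for each switch.

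**Lemma 1.** Every optimal schedule is regular.

**Proof.**

(i) First set $u=0$. Let $\Phi_k$ be the setup cost of facility $k$ plus the terms $e_k(t-t_k)$ of (3) for its own demands. This is an integer depending only on the setups of facility $k$. We determine its minimizers, omitting the superscript $k$.

A minimizer has setups only in demand periods, and has one in block $0$. If a later block had none, a setup in its last demand period would save at least $(L/2-\omega)(L-\omega)>L^2/4$. So every block has a setup. If a block had several, removing the last would add at most $\omega(2L+\omega)<L^2/4$ to the holding cost. So every block has exactly one.

Put $\Delta_j=\tau_js_j-\tau_{j-1}s_{j-1}$, so that consecutive setups are $L+\Delta_j$ periods apart. Summation by parts gives

$$\Phi_k=\text{const}-\sum_{j=1}^q(B_j-\sigma_js_j)(L+\Delta_j).$$

The linear term in $s_j$ has coefficient $L\sigma_j-\tau_j(B_j-B_{j+1})=0$. By the table, the quadratic terms add up to

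$$2\sum(s_j-s_{j-1})^2,$$

summed over pairs of consecutive blocks within registers. A square involving a switch is at least $1$, and any other square is at least $0$. In both cases equality holds exactly when the two offsets have the same $v$. The minimizers of $\Phi_k$ are therefore exactly the regular choices.

(ii) The true cost of any feasible schedule differs from $\sum_k\Phi_k$ by at most $2N/n^2+N^2n^2/\Theta<1/2$. The first term accounts for $u$, and the second for the terms of (3) with $k<l$. An irregular schedule exceeds the minimum of $\sum_k\Phi_k$ by at least $1$, so it is not optimal. ∎

The same summation by parts gives the exact cost of a regular schedule:

$$(4)\qquad \text{const}+\sum_{k\le l}\Theta^{k-l}E_{kl},\qquad E_{kl}=-\sum_{j=1}^qR_j^l(s_j^l)\,(L+\Delta_j^k).$$

Here $|E_{kl}|\le2n^2$. A register on blocks $a,\dots,b$ with value $v$, and a switch in block $j$ with sign $z$, give respectively

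$$(5)\qquad(\Delta_a,\Delta_b,\Delta_{b+1})=(8v,-4v,-4v),\qquad(\Delta_j,\Delta_{j+1})=(2z,-2z).$$

Call the blocks listed in (5) the *active blocks* of that register or switch. All other $\Delta_j$ vanish.

Let $P$ be a set of pairs $(k,l)$ with $k<l$. We say that the arrangement of blocks *suits* $P$ if the following conditions hold.

- (a) For $(k,l)\in P$ and each register of $k$, either $l$ has a register on the same blocks, or the three active blocks are all fixed at $l$, or they are all plain blocks of one register of $l$.
- (b) For $(k,l)\in P$ and each switch of $k$, its two active blocks are plain blocks of one register of $l$.
- (c) For each $l$, consider all registers and switches of $l$ and of the facilities $k$ with $(k,l)\in P$. No switch among them shares an active block with another of them. Moreover, each register of $l$ has a *spare* plain block that is active for none of them.

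**Lemma 2.** Suppose that the arrangement suits $P$, and put $\gamma=n^{-6}$. Let the following rational functions be given, all bounded in absolute value by $\gamma$:

- a function $U(v)$ for each register;
- a function $V(v,z)$ for each switch;
- a function $\psi_j^l(v)$ for each $(k,l)\in P$ and each switch $j$ of $k$.

Then perturbations can be computed in polynomial time such that every regular schedule costs

$$(6)\qquad\text{const}+\sum U+\sum V-2\sum_{(k,l)\in P}\ \sum_{j\text{ switch of }k}\Theta^{k-l}z_j^k\,\psi_j^l(v_j^l)+\sum_{\substack{k<l\\(k,l)\notin P}}\Theta^{k-l}E_{kl}.$$

Here $z_j^k$ is the sign of the switch, and $v_j^l$ is the value of the register of $l$ that contains block $j$.

**Proof.**

(i) Start with $u_j^l(4v)=\psi_j^l(v)$ wherever $\psi_j^l$ is given, and $u=0$ elsewhere. For $(k,l)\in P$, the part of $E_{kl}$ involving both facilities is

$$\sum_j\sigma_j^ls_j^l\Delta_j^k-\sum_ju_j^l(s_j^l)\Delta_j^k.$$

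The first sum vanishes. Two registers on the same blocks, with values $v$ at $k$ and $v'$ at $l$, contribute $4v'\cdot8v-8v'\cdot4v=0$. In all other cases of (a) and (b), $\sigma_j^ls_j^l$ is constant on the active blocks, and the entries in (5) sum to zero. By (c), the second sum gives exactly the $\psi$-terms of (6).

Also by (c), $E_{ll}=\text{const}-L\sum_ju_j^l(s_j^l)$.

Hence each remaining non-constant term of (4) with $k=l$ or $(k,l)\in P$ depends only on the value of one register, or on the pair $(v,z)$ of one switch. The terms belonging to any one register or switch total at most $n\gamma+3Nn^2/\Theta\le2n\gamma$ in absolute value.

(ii) Put $L_l=L\big(1+\sum_{k:(k,l)\in P}\Theta^{k-l}\big)$, and consider again the terms of (4) with $k=l$ or $(k,l)\in P$. By (c), a perturbation in a spare block of $l$ adds $-L_l\,u(4v)$ to them. A perturbation in a switch of $l$ adds $-(L_l+2z)\,u(4v+z)$.

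Choose these perturbations so as to replace the remaining terms of (i) by $U$ and $V$. Both coefficients exceed $1$ in absolute value, so $|u|\le3n\gamma\le n^{-4}$, as required. ∎

The constant in (6) can be computed by evaluating one regular schedule.

**Theorem 3.** For stationary systems with $N$ part of the input, it is NP-hard to find a schedule of cost at most $(1+n^{-20})\,\mathrm{OPT}$. Hence there is no fully polynomial approximation scheme unless P = NP.

**Proof.**

(i) Computing the independence number $\alpha(G)$ of a planar graph is NP-hard [4]. We may assume that $G$ has no isolated vertices.

In polynomial time, $G$ can be drawn with vertices as disjoint horizontal segments and edges as vertical segments, so that each edge meets only the segments of its two ends [13], [14]. After a slight perturbation, the vertices have distinct heights and the edges have distinct abscissae.

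Take $M=2$. Assign the facilities $1,3,5,\dots$ to the vertices, from top to bottom. After block $0$, assign a group of 16 consecutive blocks to each edge, from left to right. Number the blocks within each group from 1 to 16, and arrange them as follows.

- A vertex has a register from block 2 of the group of its first edge to block 15 of the group of its last edge.
- An edge between facilities $k<k'$ has a register on blocks 4 to 13 of its group, at each facility strictly between $k$ and $k'$.
- In the same group, each of the facilities $k,\dots,k'-1$ has a switch with $Z(v)=\{2v-3\}$. It is in block 6 at odd facilities and in block 9 at even ones.

The drawing ensures that the registers of a facility do not overlap.

This arrangement suits $P=\{(k,k+1):1\le k<N\}$. For (a), the active blocks of a vertex register are fixed at even facilities. Below an edge register lies either a register on the same blocks or a vertex register in which blocks 4, 13 and 14 are plain. For (b) and (c), the switches of adjacent facilities use the disjoint pairs $\{6,7\}$ and $\{9,10\}$, and block 12 is spare.

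(ii) Call a register *on* if its value is $2$, and put $\delta=\gamma/\Theta=n^{-16}$. Each edge gives a chain of registers from its upper end to its lower end. We want the following charges:

- $-\delta$ for each vertex register that is on;
- $\delta$ if the last two registers of a chain are both on;
- $\delta$ for each other consecutive pair in a chain whose values differ.

Write $z=2v-3$ and $z'=2v'-3$ for the upper and lower registers of a pair. The last two charges are $\delta(1+z+z'+zz')/4$ and $\delta(1-zz')/2$. Up to a constant, Lemma 2 realizes all the charges, with $\psi=-\gamma z'/8$ and $\psi=\gamma z'/4$ respectively, and with the linear terms placed in $U$.

The least charge on a chain is $\delta$ if both of its ends are on, and zero otherwise. The least total charge is therefore $-\delta\alpha(G)$.

The last sum in (6) is at most $N^2n^2/\Theta^2<\delta/100$ in absolute value. By Lemma 1, OPT is within $\delta/100$ of a known constant minus $\delta\alpha(G)$. Finally $\mathrm{OPT}\le3Nn^2\le n^3$, so $n^{-20}\,\mathrm{OPT}<\delta/100$. A schedule as in the theorem thus determines $\alpha(G)$. All data have polynomial bit length. ∎

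The Strong Exponential Time Hypothesis (SETH), which originates in [6], asserts that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $d$ variables cannot be decided in time $O(2^{(1-\varepsilon)d})$.

**Theorem 4.** Assume SETH, and fix $N\ge2$ and $\varepsilon>0$. No algorithm computes the optimal cost of every stationary system with $N$ facilities in time $O(n^{N-\varepsilon})$. This holds even for integer data bounded by a polynomial in $n$ whose degree depends only on $N$.

**Proof.**

(i) Take a $\kappa$-CNF formula in $d$ variables. Replace each clause by the list of assignments to its variables that satisfy it. This gives $J=O(d^\kappa)$ conjunctions. The number of conjunctions satisfied by an assignment equals the number of clauses it satisfies.

As in [12], divide the variables into $N$ nearly equal groups. Put $M=2^{\lceil d/N\rceil}$, and let $v_l\in\{1,\dots,M\}$ encode an assignment to group $l$. For a conjunction $j$, let $\varphi_j^l(v_l)$ be $1$ if this assignment contradicts it, and $0$ otherwise.

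Take $q=2J+4$. Give each facility $l$ a single register, with value $v_l$, on blocks $1,\dots,2J+3$. Facility 1 has one switch for each conjunction, in blocks $3,5,\dots,2J+1$, with $Z(v)=\{-1,1\}$. There are no other switches. This arrangement suits the set of all pairs, with block 2 spare. The last sum in (6) is therefore empty.

(ii) Put $\delta=\gamma\Theta^{1-N}$ and index the conjunctions by their switches. Apply Lemma 2 with $U_1=0$ and

$$V_j=\delta(1-z_j)\big(\varphi_j^1-\tfrac12\big),\qquad U_l=\delta\sum_j\varphi_j^l,\qquad\psi_j^l=\tfrac12\delta\,\Theta^{l-1}\varphi_j^l\qquad(l\ge2).$$

A regular schedule then costs

$$\text{const}+\delta\sum_j\frac{1-z_j}{2}\Big(2\sum_{l=1}^N\varphi_j^l(v_l)-1\Big).$$

The minimum of the $j$th summand over $z_j$ is $-1$ if conjunction $j$ is satisfied, and $0$ otherwise. By Lemma 1, OPT determines the largest number of clauses that can be satisfied together.

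(iii) The demands have a common denominator that is polynomial in $n$ for fixed $N$. Multiplying the demands and the setup costs by it gives integer data of the stated size.

We have $n=O(2^{d/N}d^\kappa)$, and the system can be written down in time $2^{d/N}d^{O(1)}$. We may assume $\varepsilon\le1$. An algorithm of order $n^{N-\varepsilon}$ would then decide the formula in time $2^{(1-\varepsilon/N)d}d^{O(1)}$ for every fixed $\kappa$, contrary to SETH. ∎

The exponent $N$ is attained. Fast recursions for fixed-charge costs are given in [18]; we include one for the stationary case for completeness, without claiming novelty.

A state consists of a level $k\in\{0,\dots,N\}$ and periods $t_1,\dots,t_N\le n+1$, with $t_0=1$. The periods $t_1,\dots,t_k$ are the current setups of the first $k$ facilities. The others are the next setups of the remaining facilities. There are two moves.

(i) If $k<N$ and $t_k\le t_{k+1}\le n$, pay $K^{k+1}$ and go to level $k+1$.

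(ii) If $k\ge1$, choose $t'>t_k$ and pay (3) for the demands of facility $k$ in $[t_k,t')$. Then replace $t_k$ by $t'$ and go to level $k-1$.

Start at level $0$ with no demand of any facility $l$ before $t_l$, and finish at level $0$ with all $t_l=n+1$. Every such sequence describes a feasible schedule. Conversely, attach each setup of an optimal schedule to the latest setup upstream that is not after it. A depth-first traversal in order of time gives such a sequence.

With the other coordinates fixed, move (ii) minimizes linear functions of the cumulative demand before $t'$, and their slopes are monotone in $t_k$. The envelope method of [15] therefore takes constant amortized time per state. For fixed $N$, the total is $O(n^N)$ arithmetic operations.

## References

[1] Ahmed, S., He, Q., Li, S. and Nemhauser, G. L., "On the Computational Complexity of Minimum-Concave-Cost Flow in a Two-Dimensional Grid," *SIAM Journal on Optimization*, **26** (2016), 2059–2079.

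[2] Federgruen, A. and Tzur, M., "Time-Partitioning Heuristics: Application to One Warehouse, Multiitem, Multiretailer Lot-Sizing Problems," *Naval Research Logistics*, **46** (1999), 463–486.

[3] Gálvez, W., Khan, A., Mari, M., Mömke, T., Reddy, M. and Wiese, A., "A $(2+\varepsilon)$-Approximation Algorithm for Maximum Independent Set of Rectangles," arXiv:2106.00623, 2021.

[4] Garey, M. R., Johnson, D. S. and Stockmeyer, L., "Some Simplified NP-Complete Graph Problems," *Theoretical Computer Science*, **1** (1976), 237–267.

[5] He, Q., Ahmed, S. and Nemhauser, G. L., "Minimum Concave Cost Flow over a Grid Network," *Mathematical Programming*, **150** (2015), 79–98.

[6] Impagliazzo, R. and Paturi, R., "On the Complexity of $k$-SAT," *Journal of Computer and System Sciences*, **62** (2001), 367–375.

[7] Konno, H., "Minimum Concave Cost Series Production Systems with Deterministic Demands—A Backlogging Case," *Journal of the Operations Research Society of Japan*, **16**, No. 4 (1973).

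[8] Levi, R., Roundy, R. O. and Shmoys, D. B., "Primal-Dual Algorithms for Deterministic Inventory Problems," *Mathematics of Operations Research*, **31** (2006), 267–284.

[9] Levi, R., Roundy, R., Shmoys, D. and Sviridenko, M., "A Constant Approximation Algorithm for the One-Warehouse Multiretailer Problem," *Management Science*, **54** (2008), 763–776.

[10] Love, S. F., "A Facilities in Series Inventory Model with Nested Schedules," *Management Science*, **18** (1972), 327–338.

[11] Mitchell, J. S. B., "Approximating Maximum Independent Set for Rectangles in the Plane," *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[12] Pătraşcu, M. and Williams, R., "On the Possibility of Faster SAT Algorithms," *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[13] Rosenstiehl, P. and Tarjan, R. E., "Rectilinear Planar Layouts and Bipolar Orientations of Planar Graphs," *Discrete and Computational Geometry*, **1** (1986), 343–353.

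[14] Tamassia, R. and Tollis, I. G., "A Unified Approach to Visibility Representations of Planar Graphs," *Discrete and Computational Geometry*, **1** (1986), 321–341.

[15] Wagelmans, A., van Hoesel, S. and Kolen, A., "Economic Lot Sizing: An $O(n\log n)$ Algorithm That Runs in Linear Time in the Wagner-Whitin Case," *Operations Research*, **40** (1992), S145–S156.

[16] Zangwill, W. I., "A Backlogging Model and a Multi-Echelon Model of a Dynamic Economic Lot Size Production System—A Network Approach," *Management Science*, **15** (1969), 506–527.

[17] Zhang, M., Küçükyavuz, S. and Yaman, H., "A Polyhedral Study of Multiechelon Lot Sizing with Intermediate Demands," *Operations Research*, **60** (2012), 918–935.

[18] Zhao, M. and Zhang, M., "Multiechelon Lot Sizing: New Complexities and Inequalities," *Operations Research*, **68** (2020), 534–551.
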